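# Universality and Complexity of Stationary Infinite Network Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study capacitated flow problems in which one finite network is repeated in each of infinitely many periods, starting from given initial stocks. For one commodity, no losses and integer data, extreme point flows are known to be integral, so the first period decisions that can be continued forever form a polytope. We show that with two commodities, unit capacities and integer data, the sets of such decisions on $p$ designated arcs are exactly the subsets of $[0,1]^p$ defined by a recursively enumerable family of rational linear inequalities. Hence feasibility is undecidable, and the optimal discounted cost can be a noncomputable number. For one commodity with arcs that lose half of their flow, no algorithm approximates an optimal first decision on all instances, including those with ties. Without losses, deciding whether some optimal flow uses a given arc in the first period is PSPACE-complete when the integer data and the discount factor are given in binary. As an application, termination of a linear constraint loop from a given initial vector is undecidable.

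## 1 Introduction

Production, inventory and distribution plans seldom have a natural last period. They are therefore often modeled as flows in a network with one layer of nodes for each of infinitely many periods. The planner wants to learn from such a model which decisions are available now and which of them is best. In this paper we ask whether an algorithm can answer these questions. We consider the favorable case of *stationary* problems, in which every period has the same data and the problem has a finite description.

Romeijn, Sharma and Smith [19] characterized the extreme points of infinite network flow problems, proved that they are integral when the data are, and proposed to build a simplex method on these results. Simplex methods for infinite networks and infinite linear programs have since been developed, under various assumptions, by Sharkey and Romeijn [21], Ghate et al. [8, 9], Ryan et al. [20], and Smith and Ryan [22]. Their guarantees concern convergence in value. The discovery of an optimal first decision is the subject of planning horizon theory (see Bean and Smith [3]).

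For stationary problems, Grinold and Hopkins [10] gave conditions under which a finite linear program determines an optimal solution. Orlin [16] solved in polynomial time the average cost flow problem in which flow balance is required only from some period on. On the negative side, Orlin [15] showed that periodic versions of many NP-complete problems are PSPACE-complete, and Nishimura and Yano [14] exhibited a stationary linear program with chaotic optimal solutions. In the problems studied here, all variables are continuous and bounded, and every finite truncation is a linear program.

We prove three results.

1. **Two commodities (Theorem 3.5).** With unit capacities and integer data, the sets of feasible first period flows on $p$ designated arcs are exactly the subsets of $[0,1]^p$ cut out by a recursively enumerable family of rational inequalities. Feasibility is therefore undecidable. There is even a single discounted instance on which no algorithm generates feasible flows that converge in value.
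2. **One commodity with losses (Theorem 4.1).** For every rational discount factor there is a fixed network, with arc multipliers $1/2$ and $1$, in which an optimal first decision cannot be approximated by an algorithm that is given the rational initial stocks. Instances with several optimal solutions are allowed.
3. **One commodity without losses (Theorem 4.3).** With integer data and the discount factor given in binary, deciding whether some optimal flow uses a given arc in the first period is PSPACE-complete. Membership in PSPACE rests on the integrality theorem of [19].

The first result depends on Lemma 3.2, which gives a stationary system of linear inequalities whose only solution is the run of a prescribed machine. Any single period of the system admits spurious fractional steps, but each of them causes infeasibility at a later date.

Several ingredients are borrowed. Splitting a vector among the branches of a program is the disjunctive formulation of Balas [2]. Itai [11] showed that finite linear programs reduce to two-commodity flows. Section 4.1 combines the simulation of machines by piecewise linear maps (see Koiran et al. [12]) with the idea of Boldrin and Montrucchio [5] that heavy discounting can make prescribed dynamics optimal. Section 4.2 uses the counting network of Disser and Skutella [7], which descends from Zadeh [24], and a sweep in the spirit of Cai and Furst [6].

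Section 2 contains the definitions. Section 3 treats two commodities, and Section 4 treats one. In Section 5 we apply Lemma 3.2 to the termination of loops. Section 6 lists some open questions.

## 2 Notation and Definitions

### 2.1 Network definitions

A *pattern* is a finite directed graph $H=(V,E)$, possibly with loops and parallel arcs, in which each arc has a transit time $\tau(e)\in\{0,1\}$. It generates an infinite network with nodes $(v,t)$ for $v\in V$ and $t=0,1,2,\ldots$. If $e$ leads from $v$ to $w$, then the arc $(e,t)$ leads from $(v,t)$ to $(w,t+\tau(e))$.

A *stationary problem* specifies bounds $\ell(e)\le u(e)$, a multiplier $\gamma(e)>0$ and a cost $c(e)$ for each arc. It also specifies a demand $d(v)$ and an initial stock $s(v)$ for each node, and a discount factor $\alpha\in(0,1)$. All data are finite and rational. Costs, demands and stocks may have either sign. A flow $x$ is *feasible* if $\ell(e)\le x(e,t)\le u(e)$ for all arcs, and for all nodes

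$$\sum_{e\text{ entering }v}\gamma(e)\,x(e,t-\tau(e))-\sum_{e\text{ leaving }v}x(e,t)=\begin{cases}d(v)-s(v)&t=0\\ d(v)&t\ge1,\end{cases}\tag{1}$$

where $x(e,-1)=0$. The objective is to minimize $c(x)=\sum_{e,t}\alpha^tc(e)x(e,t)$. The problem is *pure* if all multipliers equal $1$, and *lossy* if they all lie in $\{1/2,1\}$. In our constructions, unspecified multipliers are $1$ and other unspecified data are $0$.

A *two-commodity problem* asks for two nonnegative flows. Each satisfies (1) with $\gamma\equiv1$ and with its own demands and stocks. Their sum $x$ must satisfy $x(e,t)\le u(e)$, and its cost is $c(x)$.

In all cases the feasible flows form a compact convex set in the product topology, and the cost is continuous. Given arcs $e_1,\ldots,e_p$, the *decision set* of a problem is

$$\{(x(e_1,0),\ldots,x(e_p,0)) : x\text{ feasible}\}.$$

### 2.2 Extreme points and reduced costs

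We use the following special case of Theorem 3.18 in [19]. Parallel arcs, arcs with $\ell=u$ and disconnected networks are handled by subdividing, deleting and treating components separately.

**Theorem 2.1 (Romeijn, Sharma and Smith)** *In a pure problem with integer bounds, demands and initial stocks, every extreme point of the set of feasible flows is integral.*

By the Krein–Milman theorem, the decision set of such a problem is a polytope with integer vertices.

Given bounded *prices* $\pi(v,t)$, the *reduced cost* of an arc $e$ from $v$ to $w$ in period $t$ is

$$\bar c(e,t)=c(e)+\alpha^{\tau(e)}\gamma(e)\pi(w,t+\tau(e))-\pi(v,t).$$

Multiply (1) by $\alpha^t\pi(v,t)$ and sum over all nodes. The series converge absolutely, so any two feasible flows satisfy

$$c(x)-c(x')=\sum_{e,t}\alpha^t\bar c(e,t)\bigl(x(e,t)-x'(e,t)\bigr).\tag{2}$$

We call $x'$ *complementary* on an arc if it is at the lower bound when $\bar c>0$ and at the upper bound when $\bar c<0$. The corresponding term of (2) is then nonnegative.

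### 2.3 Counter machines

A *counter machine* has finitely many states and nonnegative integer counters $n_1,\ldots,n_r$. Each state $q$ has an associated counter $i(q)$ and is of one of two kinds.

- An *increment* adds one to the counter and moves to a prescribed state.
- A *test* moves to one state if the counter is zero. Otherwise it subtracts one and moves to another state.

Our machines run forever, and a state may print a symbol from a finite alphabet. Every algorithm that reads a natural number and prints a finite or infinite word can be carried out by a counter machine, started with the input in its first counter and zero in the others (Minsky [13]). We refer to Rogers [18] for standard facts about recursively enumerable sets.

## 3 Feasible Flows with Two Commodities

A *stationary linear system* asks for a sequence of vectors $z(t)$ with entries in $[0,1]$ such that

$$M_0z(t)+M_1z(t+1)\ge g\qquad t=0,1,2,\ldots,\tag{3}$$

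where $M_0$, $M_1$ and $g$ are integral and $z(0)$ is given. We first study these systems and then translate them into flow problems.

### 3.1 Why the obvious relaxation of a machine fails

**Example 1.** Represent a counter value $n$ by the pair $(m,a)=(1,3^{-n})$, where $m$ is thought of as a mass. Increments and decrements act linearly on this pair. At a test, we may split the pair between a zero branch, where we require $a=m$, and a positive branch, where we require $0\le3a\le m$. However, the pair representing $n=2$ can then be split as

$$(1,1/9)=(1/9,1/9)+(8/9,0).$$

The first part takes the wrong branch. The second can be decremented forever without violating any constraint.

Our remedy is to carry $b=9^{-n}$ as well. A wrong split remains possible, but it leaves a negative variance on the positive branch. We arrange that the machine magnifies this variance until it violates a constraint.

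### 3.2 A linear system whose only solution is a computation

In a *draining machine*, each state $q$ has a counter $i(q)$ and two outgoing *branches*.

- The *zero branch* is taken if the counter is zero. It may add one to some counter.
- The *positive branch* is taken otherwise. It subtracts one from counter $i(q)$, may add one to a different counter, and leads to a state $q'$ with $i(q')=i(q)$.

Branches may print symbols. Note that once such a machine starts to decrease a counter, it continues until that counter is zero.

**Lemma 3.1** *Every counter machine can be converted into a draining machine that prints the same word on every input.*

**Proof:** Add a spare counter, which is zero between simulated steps. An increment becomes a state that examines the spare counter and performs the increment on its zero branch. Its positive branch is a loop that is never taken.

A test of counter $i$ keeps its zero branch. Its positive branch subtracts one and enters a new state, which loops while moving the rest of counter $i$ to the spare counter. A second new state moves this amount back and then continues to the original successor. Symbols are printed on the first branch of each simulated step. □

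Fix a draining machine with $r$ counters. Let $C$ be the cone of vectors $y=(m,a_1,b_1,\ldots,a_r,b_r)$ that satisfy

$$0\le b_i\le a_i,\qquad b_i-2a_i+m\ge0\qquad i=1,\ldots,r.$$

We call $m$ the *mass* of $y$. The inequalities imply $0\le b_i\le a_i\le m$, so a vector in $C$ with zero mass is zero. The *code* of the counter values $n_1,\ldots,n_r$ is

$$(1,3^{-n_1},9^{-n_1},\ldots,3^{-n_r},9^{-n_r})\in C.$$

A branch $\beta$ acts on codes by a diagonal matrix $D_\beta$. This matrix multiplies $(a_i,b_i)$ by $(3,9)$ if counter $i$ is decreased and by $(1/3,1/9)$ if it is increased. It fixes all other entries.

We introduce vectors $Y_q(t)$ for the states and $y_\beta(t)$ for the branches, and require for all $t\ge0$ that

$$y_\beta(t)\in C,\qquad D_\beta y_\beta(t)\in C,\tag{4}$$

$$a_i=b_i=m\text{ in }y_\beta(t)\quad\text{if }\beta\text{ is the zero branch of a state with counter }i,\tag{5}$$

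$$Y_q(t)=\sum_{\beta\text{ leaving }q}y_\beta(t),\qquad Y_q(t+1)=\sum_{\beta\text{ entering }q}D_\beta y_\beta(t).\tag{6}$$

We say that $Y(t)$ *encodes* a configuration if $Y_q(t)$ is the code of the counters for the current state $q$ and is zero for all other states.

**Lemma 3.2** *Suppose that $Y(0)$ encodes a configuration. Then (4)–(6) has exactly one real solution. In this solution, $Y(t)$ encodes the configuration after $t$ steps, and $y_\beta(t)$ is nonzero only for the branch taken from that configuration.*

**Proof:** The run of the machine clearly gives a solution. Consider an arbitrary solution. By (6), the total mass is $1$ at all times.

Suppose that $Y(t)$ encodes a configuration with state $q_0$. Let $i=i(q_0)$, and let $k$ be the value of counter $i$. Let $q_1,\ldots,q_k$ be the states reached from $q_0$ by following positive branches. All of them have counter $i$. For $j=0,\ldots,k$, put $\theta_j=3^{j-k}$ and define the linear function

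$$\Phi_j(y)=b_i-2\theta_ja_i+\theta_j^2m.$$

These functions have the following properties.

(i) For $y\in C$ we have $\Phi_j(y)\le(1-2\theta_j)a_i+\theta_j^2m\le\max\{\theta_j^2,(1-\theta_j)^2\}\,m\le m$.

(ii) If $j<k$ and $\beta$ is the positive branch of $q_j$, then $\Phi_{j+1}(D_\beta y)=9\Phi_j(y)$.

(iii) If $j<k$ and $y\in C$ has $a_i=b_i=m$, then $\Phi_j(y)=(1-\theta_j)^2m\ge\frac49m$.

(iv) $\Phi_k$ is nonnegative on $C$.

Let $\mu_j\le 1$ be the mass of $Y_{q_j}(t+j)$, and let $\phi_j=\Phi_j(Y_{q_j}(t+j))$. For $j<k$, let $\lambda_j$ be the mass on the zero branch of $q_j$ at time $t+j$. Let $\rho_j$ be the total mass at that time on the branches entering $q_{j+1}$, other than the positive branch of $q_j$. By (6) and (i)–(iii),

$$\mu_{j+1}=\mu_j-\lambda_j+\rho_j,\qquad \phi_{j+1}\le9\phi_j-4\lambda_j+\rho_j.$$

The quantity $\Delta_j=\phi_j+1-\mu_j$ therefore satisfies

$$\Delta_{j+1}\le9\phi_j+(1-\mu_j)-3\lambda_j\le9\Delta_j-3\lambda_j.$$

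We have $\Delta_0=0$ because $Y(t)$ encodes a configuration, and $\Delta_k\ge0$ by (iv). Hence

$$0\le\Delta_k\le-3\sum_{j=0}^{k-1}9^{k-1-j}\lambda_j,$$

and every $\lambda_j$ is zero. By induction on $j$, the solution follows the machine up to time $t+k$.

At that time $Y_{q_k}(t+k)$ has $a_i=m=1$. By (5), the vector on the positive branch of $q_k$ must also have $a_i=m$. By (4), it has $3a_i\le m$, so it is zero. Thus the solution follows the machine up to time $t+k+1$. This also covers the case $k=0$. Repeating the argument proves the lemma. □

### 3.3 Characterizing decision sets

We call a set $K\subseteq[0,1]^p$ *effective* if there is a recursively enumerable set $W\subseteq\mathbb Z^{p+1}$ such that

$$K=\{\xi\in[0,1]^p: w_0+w_1\xi_1+\cdots+w_p\xi_p\ge0\text{ for all }w\in W\}.$$

For example, the disk inscribed in $[0,1]^2$ is effective.

**Proposition 3.3** *For each $p$ there is a stationary linear system, with designated variables $\xi(t)\in[0,1]^p$, that has the following property. From an algorithm enumerating $W$ one can compute a rational $z(0)$ for which $\xi(1)$ ranges exactly over $K$, and every solution has $\xi(t)=\xi(1)$ for $t\ge1$. If the system may depend on $W$, then $z(0)$ can be taken to be a $0$–$1$ vector.*

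**Proof:** We use registers $\xi\in[0,1]^p$ and an accumulator $h$ with $|h|\le2(p+1)$. Put $\xi_0=1$. Consider the following operations, in which primes denote the next values and $\xi'=\xi$ unless stated otherwise.

| Operation | Constraints |
|---|---|
| load | $h'=0$, and $\xi'$ is arbitrary |
| add $\pm\xi_i$ $(0\le i\le p)$ | $h'=h\pm\xi_i$ |
| halve | $h'=h/2$ |
| check | $h\ge0$ and $h'=0$ |
| idle | $h'=h$ |

An inequality $w\in W$ can be verified as follows, starting from $h=0$. Choose $L$ with $|w_i|<2^L$ for all $i$. For $l=0,\ldots,L-1$, add $\operatorname{sgn}(w_i)\xi_i$ for each $i$ such that binary digit $l$ of $|w_i|$ is $1$, and then halve. After each halving $|h|\le p+1$, so the bound on $h$ is respected throughout. At the end $h=2^{-L}\sum_iw_i\xi_i$, and we check.

By Lemma 3.1 there is a draining machine that prints *load* in its first step and then prints these instructions for each member of $W$ in turn. Its input is an index of the algorithm enumerating $W$. Label the branches that print nothing *idle*.

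Take the system (4)–(6) for this machine. Write the operation of each branch $\beta$ as finitely many linear inequalities $F(\xi,h,\xi',h')\ge0$. For each of them, add the constraint

$$F(\xi(t),h(t),\xi(t+1),h(t+1))\ge-\Lambda\,(1-m_\beta(t)).$$

Here $m_\beta(t)$ is the mass of $y_\beta(t)$, and the integer $\Lambda$ bounds $|F|$ on the ranges of the variables. By Lemma 3.2, these constraints enforce exactly the operation of the branch taken at time $t$. Hence the loaded vector $\xi(1)$ extends to a solution if and only if it lies in $K$.

To obtain the form (3), rescale $h$ affinely to $[0,1]$, let $z(t)=(Y(t),y(t-1),\xi(t),h(t))$, and clear denominators. The entries of $z(0)$ other than $Y(0)$ may be set to zero. If the index is built into the machine, all counters start at zero and $z(0)$ is a $0$–$1$ vector. □

**Proposition 3.4** *From a system (3) one can construct a two-commodity problem with unit capacities and integer demands, with an arc $e_j$ for each variable $z_j$, such that the following holds. The sequences given by $z_j(t+1)=x(e_j,t)$, for feasible flows $x$, are exactly the solutions of (3). The vector $z(0)$ enters only through initial stocks $z_j(0)$ and $1-z_j(0)$.*

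**Proof:** For each $j$, create an origin that supplies one unit of commodity 2 per period, and a destination that demands it. Join them by two internally disjoint directed paths, called *lanes*. Each lane has exactly one arc with transit time $1$, which divides it into a front part and a back part. Place the stocks $z_j(0)$ and $1-z_j(0)$ of commodity 2 at the beginning of the back parts of the first and second lane. Let $e_j$ be the first arc of the first lane.

If commodity 2 stays in the lanes, then in period $t$ the front parts carry $z_j(t+1)$ and $1-z_j(t+1)$. The back parts carry $z_j(t)$ and $1-z_j(t)$.

Each row of (3) can be rewritten to say that a sum of terms of these four types, with repetitions, is at least an integer $g'$. Discard the rows with $g'\le0$. For each remaining row, create a source with supply $g'$ and a sink with demand $g'$ of commodity 1. For each term of the row, reserve an arc on the part of a lane that carries one minus that term. Its spare capacity thus equals the term. Join the source to the tail of this arc, and join its head to the sink. We make the lanes long enough that the reserved arcs are node-disjoint and lie in the interiors of their parts. All capacities are $1$.

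A solution of (3) gives a feasible flow, since each row can distribute its $g'$ units over its reserved arcs.

Conversely, consider a feasible flow. No arc enters a row source and none leaves a row sink, so commodity 2 stays in the lanes. Similarly, commodity 1 does not use $e_j$. The head of a reserved arc has no other entering arc. Hence the $g'$ units that reach a row sink are at most the total spare capacity of the arcs reserved for that row. This is the required inequality. □

We can now state the main result of this section.

**Theorem 3.5** *A set $K\subseteq[0,1]^p$ is the decision set of a stationary two-commodity problem with unit capacities and integer demands and stocks if and only if it is effective.*

*Moreover, for each $p$, a single pattern with unit capacities and fixed integer demands yields every effective $K$ as its rational initial stocks vary. The stocks can be computed from an algorithm enumerating $W$.*

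**Proof:** Propositions 3.3 and 3.4 give both representations of an effective set.

Conversely, let $K$ be a decision set. Let $K_T$ be the corresponding set when only the constraints of periods $0,\ldots,T$ are imposed. This is a projection of a rational polytope, so integer inequalities defining it can be computed by Fourier–Motzkin elimination. By compactness, $K=\bigcap_TK_T$. Hence $K$ is effective. □

**Corollary 3.6** *The following hold for stationary two-commodity problems with unit capacities.*

(a) *Feasibility is undecidable for integer data. It is also undecidable for one fixed pattern with fixed demands, when the rational initial stocks are the input.*

(b) *Let $\alpha\in(0,1)$ be rational, and let $\omega\in[0,1]$ be the limit of a computable nondecreasing sequence of rationals. Then some problem with discount factor $\alpha$ has optimal cost $\omega$.*

(c) *There is a feasible problem for which no algorithm generates a sequence of feasible flows whose costs converge to the optimal cost. This holds even if the algorithm need only supply each requested arc flow to a requested accuracy.*

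**Proof:** For (a), let $W$ contain the inequality $-1\ge0$ if a given program halts, and let it be empty otherwise.

For (b), represent the effective set $K=[\omega,1]$ as above and put cost $1-\alpha$ on the designated arc. This arc carries the same amount in every period, so the total cost equals that amount.

For (c), take $\omega=\sum_{n\in U}4^{-n-1}$, where $U$ is recursively enumerable but not recursive. The costs of the generated flows could be computed to any accuracy, so they would give upper bounds converging to $\omega$. Together with the lower bounds obtained by enumerating $U$, this would compute $\omega$ and decide $U$. □

## 4 Optimal Flows with One Commodity

With one commodity we can no longer couple two flows through a shared capacity. In this section we use the costs to control the flow instead.

### 4.1 Networks with losses

**Theorem 4.1** *For every rational $\alpha\in(0,1)$ there is a lossy pattern, with zero lower bounds and fixed rational capacities, demands and costs, that has the following property. There are an arc $e^*$ of capacity $1$ and a computable sequence of rational initial stocks $s_0,s_1,\ldots$, each giving a feasible problem, such that no algorithm finds, for every $n$, a rational number at distance less than $1/2$ from $x(e^*,0)$ for some optimal flow $x$ of problem $n$.*

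**Proof:** Fix two disjoint recursively enumerable sets $U^+$ and $U^-$ that no recursive set separates [18]. Take a counter machine that, on input $n$, prints $+$ once if $n\in U^+$, prints $-$ once if $n\in U^-$, and prints nothing else. Number its states $0,\ldots,Q$. Let $\varepsilon(q)$ be $1$, $-1$ or $0$ according as state $q$ prints $+$, $-$ or nothing.

*Step 1: A piecewise linear map.* Represent a configuration by the registers $z_i=3q+2^{-n_i}$ for $i=1,\ldots,r$. Then $z_i$ lies in $[3q,3q+\frac12]$ if $n_i>0$, and in $[3q+1,3q+2]$ if $n_i=0$. We call these intervals *legal*. We add one more register $z_0\in[0,3]$. Let $\mathbf e_0,\ldots,\mathbf e_r$ be the unit vectors.

Put $f_0(z)=z\mathbf e_0$. For $i\ge1$ and $z$ in a legal interval of state $q$, put

$$f_i(z)=\begin{cases}(z-3q)\mathbf e_i&i\ne i(q)\\ \kappa(z-3q)\mathbf e_i+3q'(\mathbf e_1+\cdots+\mathbf e_r)+\varepsilon(q)\mathbf e_0&i=i(q).\end{cases}$$

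Here $q'$ is the next state, and $\kappa$ is $1/2$, $2$ or $1$ according as the counter is increased, decreased or unchanged. Both are determined by the legal interval. The recursion

$$z(t+1)=\sum_{i=0}^rf_i(z_i(t))$$

then simulates the machine. We start it with $z_0(0)=1+\xi$, where $\xi\in[0,1]$. Register $0$ stays constant except for a jump of $\pm1$ when a symbol is printed.

For $i\ge1$, extend $f_i$ continuously to $[0,3Q+2]$ as follows. Across each gap between legal intervals, move one coordinate at a time, at a speed that is a sufficiently large power of two. Spend the rest of the gap moving one coordinate forth and back at speed $1$.

The range of register $i$ is now divided into finitely many intervals with rational endpoints, called *slices*, which include the legal intervals. The slices of register $0$ are $[0,1]$, $[1,2]$ and $[2,3]$. On a slice $\sigma$, the derivative of $f_i$ is $g_\sigma\mathbf e_{j(\sigma)}$, where $|g_\sigma|$ is an integer power of two. Let $\varphi_\sigma(z)$ be the length of $\sigma\cap[0,z]$. Summing over the slices of register $i$, we have

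$$z=\sum_\sigma\varphi_\sigma(z),\qquad f_i(z)=f_i(0)+\sum_\sigma g_\sigma\varphi_\sigma(z)\mathbf e_{j(\sigma)}.\tag{7}$$

Number the slices of each register from left to right by consecutive integers $c_\sigma$, using $-1,0,1$ for register $0$.

*Step 2: The network.* For each register $i$ and sign $\eta=\pm1$, create nodes $v_i^\eta$ and $w_i^\eta$. The demand of $w_i^\eta$ is $-\eta$ times coordinate $i$ of $\sum_jf_j(0)$. There are two kinds of arcs.

- A *storage arc* leads from $w_i^\eta$ to $v_i^\eta$. It has transit time $1$ and bounds $\pm(3Q+3)$.
- For each slice $\sigma$ of register $i$, a *slice arc* leads from $v_i^\eta$ to $w_{j(\sigma)}^{\eta\operatorname{sgn}g_\sigma}$. It has multiplier $|g_\sigma|$ and cost $\eta c_\sigma$. Its bounds say that $\eta$ times its flow lies between $0$ and the length of $\sigma$.

For $i\ge1$, the initial stock of $v_i^\eta$ is $\eta z_i(0)$. The initial stocks of $v_0^+$ and $v_0^-$ are $1$ and $-2$. Finally, a node $o$ with initial stock $1$ has two arcs with bounds $[0,1]$: the arc $e^*$ to $v_0^+$ and another arc to $v_0^-$. These can carry flow only in period $0$.

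If $e^*$ carries $\xi$, then $v_0^\eta$ holds $\eta(1+\xi)$. By (7), we obtain a feasible flow $x^\xi$ by placing $\eta\varphi_\sigma(z_i(t))$ on the slice arcs and $\eta z_i(t+1)$ on the storage arcs in period $t$.

*Step 3: Optimality for small $\alpha$.* Let $\hat c=\max|c_\sigma|\ge1$ and $\hat g=\max|g_\sigma|\ge1$, and assume that $4\alpha\hat c\hat g<1$.

For $i\ge1$, the *current slice* of register $i$ at time $t$ is the legal interval containing $z_i(t)$. For register $0$, it is $[1,2]$ before any jump, and afterwards it is the slice to which the jump maps $[1,2]$. Current slices do not depend on $\xi$, and they have $j(\sigma)=i$. With $\sigma$ denoting the current slice, the equations

$$\lambda_i(t)=c_\sigma+\alpha g_\sigma\lambda_i(t+1)$$

have a solution with $|\lambda_i(t)|\le2\hat c$, given by a convergent series.

Use the prices $\pi(v_i^\eta,t)=\eta\lambda_i(t)$, $\pi(w_i^\eta,t)=\alpha\eta\lambda_i(t+1)$ and $\pi(o,t)=0$. Storage arcs have reduced cost zero. The arc of a slice $\sigma'$ of register $i$ has reduced cost

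$$\eta\left[c_{\sigma'}-c_\sigma+\alpha\bigl(g_{\sigma'}\lambda_{j(\sigma')}(t+1)-g_\sigma\lambda_i(t+1)\bigr)\right].$$

The term involving $\alpha$ has absolute value less than $1$. So the bracket is zero for the current slice, positive for the empty slices to its right, and negative for the full slices to its left. Thus $x^\xi$ is complementary on all storage and slice arcs. By (2), every feasible $x$ satisfies

$$c(x)-c(x^\xi)\ge2\lambda_0(0)\bigl(x(e^*,0)-\xi\bigr).$$

Now $\lambda_0(0)$ is the discounted sum of the numbers of the current slices of register $0$. If $n\in U^+$ it is positive, and taking $\xi=0$ shows that every optimal flow has $x(e^*,0)=0$. If $n\in U^-$ it is negative, and taking $\xi=1$ shows that every optimal flow has $x(e^*,0)=1$. An algorithm as in the theorem would therefore separate $U^+$ from $U^-$.

*Step 4: Normalization.* For general $\alpha$, choose $k$ with $4\alpha^k\hat c\hat g<1$, and replace each storage arc by a path of $k$ storage arcs. The problem splits into $k$ independent parts, whose slice arcs lie in the different residue classes of periods modulo $k$. The part containing $(e^*,0)$ is the problem above with discount factor $\alpha^k$. To make the other parts feasible, place the stock $\eta z_i(0)$, with $z_0(0)=1$, on each inner node of the path to $v_i^\eta$.

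Next, replace each slice arc by a path of arcs with multipliers $1/2$, $1$ or $2$ and transit time $0$. An arc from $v$ to $w$ with multiplier $2$ and flow $x$ is equivalent to an arc from $w$ to $v$ with multiplier $1/2$ and flow $-2x$. Finally, subtract the lower bounds from all flows and adjust the demands and initial stocks. None of these changes affects $e^*$. □

### 4.2 Integral network flow problems

The *first arc problem* takes as input a feasible pure problem with integer bounds, demands, stocks and costs, a rational discount factor, and an arc $e^*$. All numbers are written in binary. It asks whether $x(e^*,0)>0$ for some optimal flow $x$.

We will reduce from the PSPACE-complete problem of evaluating a quantified Boolean formula

$$\mathsf Q_kb_{k-1}\cdots\mathsf Q_1b_0\ \psi(b_0,\ldots,b_{k-1})$$

with $k\geq 1$ (Stockmeyer and Meyer [23]). Put $T=2^k-1$, and identify an assignment with the integer $t=\sum_jb_j2^j$.

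**Lemma 4.2** *There is a deterministic procedure with $O(k)$ states that reads $t=0,1,\ldots$ in turn and stops, at the latest on reading $T$, with the value of the formula. The condition for each transition, including stopping with a given value, is a Boolean formula in the bits of $t$ that can be constructed in polynomial time.*

**Proof:** The assignments are the leaves of the evaluation tree. The ancestor of $t$ at height $j<k$ is a right child exactly when $b_j=1$. Call *true* decisive for $\exists$ and *false* decisive for $\forall$.

The states are an initial state $*$ and pairs $(j,v)$ of a height and a truth value. On reading $t$, do the following.

1. If the state is $*$, replace it by $(0,\psi(t))$.
2. While $j<k$, and $b_j=1$ or $v$ is decisive for $\mathsf Q_{j+1}$, increase $j$.
3. If $j=k$, stop with value $v$. Otherwise, if $b_0=\cdots=b_{j-1}=1$, replace the state by $*$. For $j=0$ this condition holds vacuously.

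These steps preserve two statements. First, in state $(j,v)$ the ancestor at height $j$ has value $v$. Second, every ancestor at height at least $j$ that is a right child has a left sibling whose value is not decisive. For state $*$ we read the second statement with $j=0$.

At $t=T$ all bits are $1$, so step 2 reaches $j=k$. Each transition is specified by the value of $\psi$, the height at which step 2 ends and the outcome of step 3. These conditions have formulas of polynomial size. □

**Theorem 4.3** *The first arc problem is PSPACE-complete. For the same class of inputs, computing the optimal cost to within an additive error of $1/5$ is PSPACE-hard under Turing reductions.*

**Proof:** The optimal flows form a compact face of the feasible set. The maximum of $x(e^*,0)$ on this face is attained at an extreme point, so by Theorem 2.1 it suffices to consider integral flows.

*Step 1: Membership.* Integral flows are the infinite walks from $s$ in a finite graph. Its vertices are the possible integer stock vectors, and its arcs are the integral flows of one period. This graph has exponential size, and any entry of its description can be computed in polynomial time.

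Deleting the vertices from which no infinite walk starts is a reachability computation. What remains is a deterministic discounted Markov decision problem, whose optimal values can be computed in NC (Papadimitriou and Tsitsiklis [17]). Both computations therefore need only space polylogarithmic in the size of the graph. The same holds for testing whether a first step with $x(e^*,0)>0$ attains the optimal value. Recomputing intermediate results on demand gives a polynomial space algorithm.

*Step 2: A maze.* For hardness, take the procedure of Lemma 4.2. A *gate* is a path of three arcs with bounds $[0,1]$, labeled by a literal in the bits of $t$. It is *open* in period $t\le T$ if its literal is true.

For each state $\sigma$, create nodes $\sigma^{\rm in}$ and $\sigma^{\rm out}$, and an arc from $\sigma^{\rm out}$ to $\sigma^{\rm in}$ with transit time $1$. Create also a parking node with a loop of transit time $1$.

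Express the condition for each transition from $\sigma$ to $\sigma'$ by a series-parallel network of gates from $\sigma^{\rm in}$ to $\sigma'^{\,\rm out}$. This network has an open path exactly when the condition holds. Transitions that stop with *true* lead in the same way to the parking node. Those that stop with *false* are omitted.

A node $o$ with initial stock $1$ has an arc to the parking node, and an arc $e^*$ to $*^{\rm in}$ of cost $-1/4$. All these arcs have bounds $[0,1]$, and all these nodes get price zero. It remains to block the closed gates using only stationary data.

*Step 3: A clock.* Let $F$ be $2^{k+1}$ times the number of gates, and put

$$B=4(T+1)F,\qquad R=BT+B/2,\qquad \alpha=1-\frac1{4T^2}.$$

Create a node $S$ with demand $B$ and initial stock $R$, and a node $S'$ with demand $-B$. Each has a loop with transit time $1$ and bounds $[0,R]$. The loop at $S$ costs $1$ and the loop at $S'$ costs $-1$. An arc from $S'$ to $S$ has bounds $[0,B+F]$.

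Give $S$ and $S'$ the prices $\mu_t$ and $-\mu_t$, where $\mu_t=1+\alpha+\cdots+\alpha^{T-t-1}$ for $t<T$ and $\mu_t=0$ for $t\ge T$. For $t\le T$ we have

$$|\mu_t-(T-t)|\le1/8,\qquad \alpha^t\ge3/4.\tag{8}$$

Suppose that the rest of the network takes $F_t\in[0,F]$ units from $S$ and delivers them to $S'$ in period $t$. Let the loop at $S$ carry

$$y_t=\max\Bigl\{0,\;R-\sum_{t'\le t}(B+F_{t'})\Bigr\},$$

and let the loop at $S'$ carry $R-y_t$. The shortfall at $S$ equals the surplus at $S'$, and we send it on the arc between them.

By the choice of $B$, we have $y_t>0$ for $t<T$ and $y_t=0$ for $t\ge T$. The reduced costs of the two loops are zero for $t<T$, and they are $1$ and $-1$ afterwards. The arc from $S'$ to $S$ has reduced cost $2\mu_t$ and is empty for $t<T$. So these flows are complementary.

*Step 4: Driving a gate.* Consider a gate with literal $b_j=\delta$, and put $\zeta=(1-\delta)2^j+(2^j-1)/2$. The bits of $T-t$ are the complements of those of $t$. Hence, for $t\le T$, the distance from $T-t-\zeta$ to $2^{j+1}\mathbb Z$ is at most $2^{j-1}-\frac12$ if the gate is open. It is at least $2^{j-1}+\frac12$ if the gate is closed.

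For any period $t$, define

$$\nu_{k+1}=\mu_t+2^k-\zeta,\qquad \nu_i=\min\{\nu_{i+1},\,2^{i+1}-\nu_{i+1}\}\quad i=k,\ldots,j.$$

Then $0\le\nu_i\le2^i$, and $\nu_j$ is the distance from $\mu_t-\zeta$ to $2^{j+1}\mathbb Z$. By (8), for $t\le T$,

$$2^{j-1}-\nu_j\ge\tfrac38\ \text{ if the gate is open},\qquad 2^{j-1}-\nu_j\le-\tfrac38\ \text{ if it is closed}.\tag{9}$$

For this gate create nodes $v_i,w_i$ for $i=j,\ldots,k+1$, with prices $\nu_i$ and $-\nu_i$. Let $v$ and $w$ be the tail and head of its middle arc. Add the following pairs of arcs, where $j\le i\le k$.

| Type | Arcs | Capacity | Cost | Reduced cost |
|---|---|---|---|---|
| outer | $S\to v_{k+1}$, $w_{k+1}\to S'$ | $2^{k+1}$ | $\zeta-2^k$ | $0$ |
| straight | $v_{i+1}\to v_i$, $w_i\to w_{i+1}$ | $2^i$ | $0$ | $\nu_i-\nu_{i+1}$ |
| crossed | $v_{i+1}\to w_i$, $v_i\to w_{i+1}$ | $2^i$ | $2^{i+1}$ | $2^{i+1}-\nu_i-\nu_{i+1}$ |
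| inner | $v_j\to v$, $w\to w_j$ | $1$ | $2^{j-1}$ | $2^{j-1}-\nu_j$ |

We define a complementary flow from the inside out. Let $f_j=1$ if $\nu_j>2^{j-1}$, and $f_j=0$ otherwise. Send $f_j$ on the inner arcs and on the middle arc of the gate. Now suppose that $f_i\in[0,2^i]$ units must be delivered to $v_i$ and collected from $w_i$.

- If $\nu_{i+1}\le2^i$, send $f_i$ on the straight arcs and nothing on the crossed arcs. Then $f_{i+1}=f_i$.
- Otherwise, send $2^i$ on the straight arcs and $2^i-f_i$ on the crossed arcs. Then $f_{i+1}=2^{i+1}-f_i$.

In both cases $v_i$ and $w_i$ are balanced, and the table shows that the flow is complementary. The outer arcs carry $f_{k+1}\le2^{k+1}$. Summing over the gates gives the amounts $F_t\le F$ of Step 3.

Parking the unit at $o$ completes a feasible flow $x^0$ that is complementary on all arcs except the copies of $e^*$. Only the copy in period $0$ can carry flow.

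*Step 5: Correctness.* By (2), every feasible flow satisfies $c(x)\ge c(x^0)-x(e^*,0)/4$.

Suppose that the formula is true. By (9), open gates are empty in $x^0$. We can therefore send the unit over $e^*$ and through open gates to the parking node, which saves $1/4$. So every optimal flow has $x(e^*,0)=1$.

Suppose that the formula is false, and let $x$ be integral and feasible with $x(e^*,0)=1$. Assume that $x$ agrees with $x^0$ on all inner arcs in periods $0,\ldots,T$. In these periods the inner arcs then fill the middle arcs of the closed gates, and they exchange no flow with the rest of the maze. The unit sent over $e^*$ must follow the procedure. When the procedure stops with *false*, the unit has nowhere to go, which contradicts (1).

Hence $x$ differs from $x^0$ by at least $1$ on an inner arc in some period $t\le T$. By (2), (8) and (9),

$$c(x)-c(x^0)\ge\tfrac34\cdot\tfrac38-\tfrac14>0.$$

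So no optimal flow uses $e^*$, and $x^0$ is optimal.

Multiplying all costs by $4$ makes the data integral, and the construction has polynomial size. After this scaling, deleting $e^*$ raises the optimal cost by $1$ if the formula is true and by $0$ if it is false. Two estimates with error at most $1/5$ distinguish these cases. □

## 5 An Application to the Termination of Linear Constraint Loops

A *linear constraint loop* is a program that repeatedly replaces a vector $z$ by any vector $z'$ with $M_0z+M_1z'\ge g$. The data are integral, and the variables range over $\mathbb R$, $\mathbb Q$ or $\mathbb Z$ with no further bounds. The loop *terminates* from $z(0)$ if no infinite execution starts there.

Ben-Amram, Genaim and Masud [4] proved that termination over $\mathbb Z$ is undecidable if an irrational coefficient is allowed. For rational coefficients they proved EXPSPACE-hardness for partially specified initial vectors, and left decidability open. Lemma 3.2 settles the version with a given initial vector. We are not aware of an earlier proof.

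**Theorem 5.1** *Over each of $\mathbb R$, $\mathbb Q$ and $\mathbb Z$, it is undecidable whether a given linear constraint loop terminates from a given integer vector.*

**Proof:** Given a program, construct a draining machine that starts with zero counters and prints a symbol if and only if the program halts. Take the system (4)–(6) in the variables $z(t)=(Y(t),y(t-1))$, with $y(-1)=0$. Add the constraints $y_\beta(t)=0$ for the printing branches, and multiply the right-hand side of the second equation in (6) by $9$.

All constraints are homogeneous. Dividing $Y(t)$ and $y(t)$ by $9^t$ therefore turns any infinite real execution into a solution of (4)–(6) that uses no printing branch. By Lemma 3.2, there is no such execution if the program halts.

If the program does not halt, then multiplying the run of the machine by $9^t$ at time $t$ gives an infinite execution. This execution is integral, because no counter exceeds $t$ at time $t$. □

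The theorem does not address termination from all initial vectors.

## 6 Conclusions and Future Research

We have studied what can be computed about a stationary infinite network flow problem. For a pure problem with integer data, the integrality of extreme points reduces the first decision to a finite computation, and deciding it is PSPACE-complete. With losses, no algorithm finds an optimal first decision on all instances. With two commodities, the decision sets are exactly the effective sets, and the optimal cost need not be computable. Thus a finitely implementable primal method that covers two-commodity problems and converges in value needs assumptions beyond stationarity and bounded integer data.

Three questions remain open here. First, Theorem 4.1 concerns optimal flows, and we do not know whether feasibility alone is decidable for lossy networks. Second, the hardness proof of Theorem 4.3 uses a discount factor exponentially close to $1$, so it does not determine the complexity of the first arc problem for a fixed discount factor. Third, our universal patterns are large, and it would be useful to know how many stock variables per period are needed for undecidability.
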